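# A Squared Ratio Test for the Primal-Dual Newton Method with Convex Quadratic and Related Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear programming, Kojima, Megiddo and Mizuno obtained a polynomial primal-dual algorithm whose step length is computed only from the step $\hat\alpha$ to the boundary. We ask whether $\hat\alpha$ still suffices when the constraints are curved, so that Newton steps create new dual infeasibility. We treat convex programs with $n$ quadratic constraints and, more generally, with constraints in bounded-size blocks satisfying a self-concordance condition. The direction is the ordinary Newton direction for the perturbed Karush-Kuhn-Tucker system, with a centering parameter between a positive constant and $1/2$. The step length is $\gamma\min\{1,\hat\alpha\}^2$, where $\gamma$ is small but independent of $n$. From a strictly feasible start with balanced complementarity products of mean $f^0$ and a moderate dual residual, the objective error falls to $\epsilon$ in $O(n\log(nf^0/\epsilon))$ iterations. No merit function or neighborhood test is used. For these directions, no choice of a common step length that keeps strict feasibility has a better worst-case order. From suitable dual infeasible starts, a large $\gamma$ destroys linear convergence, and an exponent below 2 destroys convergence to the optimum.

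**Key words:** Primal-Dual Interior Point Algorithm, Convex Program, Quadratic Constraint, Ratio Test, Iteration Complexity

## 1. Introduction

Let $b\in R^m$, and let $g_1,\dots,g_n$ be concave functions. We study the problem

$$
\text{(D)}\qquad \text{Maximize } b^Ty\quad\text{subject to } z_i=g_i(y)\ge 0\quad(i=1,\dots,n).
$$

The main case is that of quadratic $g_i$. We work under the following wider hypothesis.

**Condition A.** The indices are partitioned into blocks $J$ of at most $p$ elements. For each $J$ there is an open convex set $\Omega_J\subset R^m$ on which the $g_i$ $(i\in J)$ are positive, concave and $C^3$. The function $F_J=-\sum_{i\in J}\log g_i$ tends to $+\infty$ at every boundary point of $\Omega_J$. For a constant $\kappa\ge0$,

$$
\sum_{i\in J}\frac{|\nabla^3g_i(y)[h,h,h]|}{g_i(y)}\le\kappa\,\bigl(h^T\nabla^2F_J(y)h\bigr)^{3/2}\qquad(y\in\Omega_J,\ h\in R^m).\tag{1}
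$$

Quadratic constraints satisfy this with $p=1$ and $\kappa=0$. Entropy, exponential cone and power cone constraints satisfy it with $p\le3$ and $\kappa\le6$; see Section 2.

Let $D_{++}=\bigcap_J\Omega_J$, and take its closure $D$ as the feasible region. Our standing assumptions are that $D_{++}\ne\emptyset$, that $D$ contains no line, and that (D) has an optimal solution $y^*$. Put $G(y)=b^T(y^*-y)$.

Given multipliers $x>0$ and a point $y\in D_{++}$, define

$$
z_i=g_i(y),\qquad f=\frac{x^Tz}{n},\qquad r=b+\sum_i x_i\nabla g_i(y).
$$

On the central trajectory, $r=0$ and all the products $x_iz_i$ are equal. The Newton equations for the point at which they equal $\beta f$ are

$$
\left.\begin{aligned}
z_i\Delta x_i+x_i\nabla g_i(y)^T\Delta y&=\beta f-x_iz_i\quad(i=1,\dots,n),\\
\sum_i\Delta x_i\nabla g_i(y)+\sum_ix_i\nabla^2g_i(y)\Delta y&=-r.
\end{aligned}\right\}\tag{2}
$$

The next iterate is $(x+\alpha\Delta x,\ y+\alpha\Delta y)$, where

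$$
0\le\alpha<\hat\alpha=\sup\{\alpha':x+\alpha'\Delta x>0,\ y+\alpha'\Delta y\in D_{++}\}.
$$

For affine $g_i$ and $r=0$, this is the generic primal-dual method of Kojima, Megiddo and Mizuno [9] with a common step length. We keep their name, the GPD method. For nonlinear $g_i$, (2) is the textbook primal-dual direction [3, Section 11.7].

Rules G and P of [9] take $\alpha=\theta\hat\alpha^2/\alpha^*$ when $\hat\alpha$ is below a threshold $\alpha^*$. Rule P thereby keeps the iterates in a wide neighborhood of the central trajectory without testing for it, and it attains an $O(nL)$ iteration bound. The proof uses two consequences of linearity: $r$ stays zero, and $\Delta x^T\Delta z=0$. A single quadratic constraint can destroy both. The usual remedy is a line search on a merit function. Our question is whether the square of the ratio test makes this remedy unnecessary, although the test never examines $r$.

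We answer it with the following rule. Set

$$
C=3\ \text{ if all the } g_i \text{ are quadratic or affine},\qquad C=7p^2(\kappa+4)^4\ \text{ otherwise}.
$$

**Rule C.** Fix $0<\beta^*\le1/2$ and $0<\underline\gamma\le\bar\gamma=\beta^*/(20C)$. At each iteration choose

$$
\beta\in[\beta^*,1/2],\qquad\gamma\in[\underline\gamma,\bar\gamma],\qquad\alpha=\gamma\min\{1,\hat\alpha\}^2.\tag{3}
$$

For quadratic constraints, $\hat\alpha$ has a closed form. In general one may take the first number $\alpha'$ among $1,1/2,1/4,\dots$ that is less than $\hat\alpha$, and set $\alpha=\bar\gamma\alpha'^2$. This obeys (3) with $\underline\gamma=\bar\gamma/4$.

We require the initial point $x^0>0$, $y^0\in D_{++}$ to satisfy, for some $\rho^0\ge0$,

$$
f^0/2\le x^0_iz^0_i\le2f^0\quad(i=1,\dots,n),\tag{4}
$$

$$
|(r^0)^T(y'-y^*)|\le\tfrac12\bigl((1+\rho^0)nf^0+G(y')\bigr)\quad\text{for all }y'\in D.\tag{5}
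$$

Any $y^0\in D_{++}$ satisfies (4) with $x_i^0=f^0/g_i(y^0)$. Condition (5) holds with $\rho^0=0$ if $r^0=0$, and with some finite $\rho^0$ whenever $D$ is bounded. The rule does not use $\rho^0$.

For fixed $\beta^*$, $\underline\gamma$ and $C$, our results are as follows.

(i) Rule C gives $G(y^k)\le\epsilon$ in $O\bigl(n(1+\rho^0+\log(nf^0/\epsilon))\bigr)$ iterations, for $\epsilon\le nf^0$ (Theorem 4.1). For quadratic constraints over a ball, an explicit artificial start has $\rho^0=0$ (Corollary 4.2).

(ii) On a problem with one quadratic and $n-1$ linear constraints, started on the central trajectory, the GPD method with $\beta\in[0,1/2]$ needs $\Omega(n\log(nf^0/\epsilon))$ iterations however the common step lengths are chosen (Theorem 5.1). So no line search improves the worst-case order of Rule C.

(iii) On a problem with two variables, and from suitable starts satisfying (4) and (5), the step $\gamma\hat\alpha^2$ with $\gamma>1+\beta$ converges at best sublinearly. The step $\theta\hat\alpha^\nu$ with $1\le\nu<2$ does not approach the optimum (Appendix).

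Earlier work on the direction (2) and its slack-variable forms proves global and fast local convergence with the help of merit functions [1; 4]. Polynomial bounds are known for nonlinear complementarity problems under a scaled Lipschitz condition [14], which bounds the linearization error by the quadratic form of the Jacobian. That condition does not fit curved constraints. Here the error contains $\Delta x_i\nabla^2g_i\Delta y$, which is linear in $\Delta y$, whereas the form is quadratic in $\Delta y$. Under ordinary Lipschitz assumptions, Hinder and Ye [8] bound the iterations of a trust region barrier method by a power of $1/\epsilon$; see also [5].

Other methods are known to solve our problems in polynomially many iterations. The closest bound is $O(nL)$ for the long-step primal barrier method with line search [7]. Bounds of order $\sqrt nL$ hold for short-step barrier methods [12], and for primal-dual methods based on self-scaled cones [13] or conjugate barriers [11]. For nonsymmetric cones, see also [2]. We do not improve these bounds. Our contribution concerns the direction (2) with $\beta$ bounded away from 1. For curved constraints, we know of no earlier bound for it that is polynomial in $n$ and $\log(1/\epsilon)$, under any step length rule.

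The squared step and the idea of an implicit neighborhood come from [9]. Keeping a residual below a multiple of $f$ is familiar from infeasible-interior-point methods [10]. Our analysis adds two ingredients. The measure of the residual in (5) absorbs the errors caused by curvature, and a telescoping sum bounds the directions on average.

The coefficient $\bar\gamma$ is small. It is $1/120$ for quadratic constraints with $\beta^*=1/2$, and far smaller in the general case. We have not optimized it, and we make no claim of practical efficiency.

## 2. Notation

A superscript $k$ marks the iteration. Within one iteration we drop it and mark the next iterate by $+$. Derivatives are taken at the current $y$ unless another point is shown.

- $w_i=x_iz_i$ and $\xi_i=\Delta x_i/x_i$.
- $\zeta_i(d)=\nabla g_i^Td/z_i$ and $q_i(d)=-d^T\nabla^2g_id/z_i\ge0$. Without an argument, $d=\Delta y$.
- $\|d\|_{y,J}^2=d^T\nabla^2F_J(y)d=\sum_{i\in J}(\zeta_i(d)^2+q_i(d))$. At the current point we write $\|d\|_J$.
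- $E=\sum_{i=1}^n(\xi_i^2+\zeta_i^2+q_i)$.
- $\bar\alpha=\min\{1,\hat\alpha\}$ and $\tau=\alpha/\bar\alpha$.
- $\delta=\beta^*/20\le1/40$ and $M=1+\kappa/2$.
- $a=r^+-(1-\alpha)r$, the residual created by the step.
- $\rho^{k+1}=(1-\alpha^k\beta^*/4)\rho^k$ and $\omega^k=(1+\rho^k)nf^k$.

Rule C gives

$$
\alpha\le\tau\le\gamma\le\frac1{40C},\qquad C\tau^2=C\gamma\alpha\le\delta\alpha.\tag{6}
$$

The second relation is the purpose of the square. Errors of second order in the fraction $\tau$ become small multiples of $\alpha$.

The third derivative of $-\log g_i$ along $h$ is

$$
-\nabla^3g_i[h,h,h]/z_i-3q_i(h)\zeta_i(h)-2\zeta_i(h)^3.
$$

Since $|3q\zeta+2\zeta^3|\le2(q+\zeta^2)^{3/2}$ for $q\ge0$, (1) gives $|\nabla^3F_J[h,h,h]|\le2M\|h\|_J^3$. Thus $F_J$ is self-concordant. We use two results from [12, Appendix 1 and Theorem 2.1.1].

**(S1)** If a symmetric trilinear form satisfies $|T[h,h,h]|\le\|h\|^3$ for a Euclidean seminorm and all $h$, then $|T[h,h,d]|\le\|h\|^2\|d\|$.

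**(S2)** If $y\in\Omega_J$ and $M\|h\|_{y,J}<1$, then $y+h\in\Omega_J$ and $\|d\|_{y+h,J}\le\|d\|_{y,J}/(1-M\|h\|_{y,J})$ for all $d$.

The system (2) is nonsingular. A solution of the homogeneous system has $\xi_i=-\zeta_i$ and $\sum w_i(\zeta_i^2+q_i)=0$. By (S2), $y+t\Delta y\in D$ for all real $t$. Hence $\Delta y=0$, and then $\Delta x=0$.

**Remark.** Examples of Condition A come from the compatibility criterion of [6; 12]. Let $\phi$ be convex and $C^3$ on the positive orthant, with

$$
|\nabla^3\phi(s)[h,h,h]|\le\kappa\,\nabla^2\phi(s)[h,h]\,\Bigl(\sum_jh_j^2/s_j^2\Bigr)^{1/2}.
$$

Let $t$ and the $s_j$ be affine in $y$. Then $t-\phi(s)\ge0$ and the constraints $s_j\ge0$ form a block satisfying (1). A constraint needed in several blocks is repeated.

The functions $s\log s$, $-\log s$ and $-s^c$ $(0<c<1)$ qualify with $\kappa=2$. For their perspectives $s_2\phi(s_1/s_2)$, the third directional derivative is bounded in absolute value by the second times $2|h_1/s_1-h_2/s_2|+3|h_2/s_2|$, so $\kappa=6$ suffices. This covers the usual formulations, with auxiliary variables, of entropy, geometric and $\ell_p$-norm programs.

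## 3. Centrality and residual estimates for the GPD method using Rule C

In this section and the next, Condition A and the standing assumptions hold, the initial point satisfies (4) and (5), and the iterates are generated by Rule C.

**Theorem 3.1.** *For every $k\ge0$:*

(i) $f^k/2\le w_i^k\le2f^k$ *for all* $i$;

(ii) $|(r^k)^T(y'-y^*)|\le\frac12(\omega^k+G(y'))$ *for all* $y'\in D$;

(iii) $G(y^k)\le3\omega^k$;

(iv) $f^{k+1}\le(1-0.45\alpha^k)f^k$.

The proof rests on two lemmas. The first is a blockwise form of a standard property of self-concordant barriers [12, Section 2.3].

**Lemma 3.2.** *If $y\in D_{++}$ and $y+d\in D$, then $\zeta_i(d)\ge-1$ for all $i$, and*

$$
\|d\|_J\le(M+1)\sum_{i\in J}(2+\zeta_i(d))\quad\text{for all }J.
$$

*Proof:* Each $g_i(y+td)$ is positive and concave on $0\le t<1$. This gives the first claim. It also shows that $\varphi(t)=F_J(y+td)$ satisfies $\varphi'(1/2)\le2|J|$.

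Let $N=\|d\|_J$, which we may assume positive, and let $S=\sum_{i\in J}(2+\zeta_i(d))\ge1$. Self-concordance gives $|((\varphi'')^{-1/2})'|\le M$, so $\varphi''(t)\ge N^2/(1+MNt)^2$. Since $\varphi'(0)=-\sum_{i\in J}\zeta_i(d)$, integration yields

$$
\frac{N^2}{2+MN}\le\varphi'(1/2)-\varphi'(0)\le S.
$$

If $N>(M+1)S$, then $N>2$ and $N^2>MNS+NS>(2+MN)S$. This is a contradiction. ∎

**Lemma 3.3.** *Suppose that $f/2\le w_i\le2f$ for all $i$. Then*

$$
|w_i^+-(1-\alpha)w_i-\alpha\beta f|\le\delta\alpha w_i\quad\text{for all }i,\tag{7}
$$

$$
|a^Td|\le\delta\alpha\sum_{i=1}^nw_i(2+\zeta_i(d))\quad\text{whenever }y+d\in D.\tag{8}
$$

*Proof:* By (6), it suffices to prove both bounds with $C\tau^2$ in place of $\delta\alpha$. The first equation of (2) gives

$$
\xi_i+\zeta_i=\beta f/w_i-1\in[-1,0].\tag{9}
$$

We have $x+\bar\alpha\Delta x\ge0$ and $y+\bar\alpha\Delta y\in D$. Hence $\bar\alpha\xi_i\ge-1$ and $\bar\alpha\zeta_i\ge-1$. Together with (9), this gives

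$$
|\bar\alpha\xi_i|\le1,\qquad|\bar\alpha\zeta_i|\le1.\tag{10}
$$

Put $h=\alpha\Delta y$, and write $z_i^+/z_i=1+\alpha\zeta_i-\sigma_i$. Concavity gives $\sigma_i\ge0$. By (9) and (10), the left side of (7) divided by $w_i$ is

$$
|\alpha^2\xi_i\zeta_i-(1+\alpha\xi_i)\sigma_i|\le\tau^2+(1+\alpha\xi_i)\sigma_i.\tag{11}
$$

The second equation of (2) gives

$$
a=\sum_i\alpha\Delta x_i\nabla^2g_ih+\sum_ix_i^+\bigl(\nabla g_i(y+h)-\nabla g_i-\nabla^2g_ih\bigr).\tag{12}
$$

*Quadratic case.* If $y+d\in D$, then $q_i(d)\le2(1+\zeta_i(d))\le(2+\zeta_i(d))^2/2$. Taking $d=\bar\alpha\Delta y$, we obtain

$$
\sigma_i=q_i(h)/2\le\tau^2(1+\bar\alpha\zeta_i)\le2\tau^2.
$$

The numbers $1+\alpha\xi_i$ and $1+\bar\alpha\zeta_i$ lie in $[0,2]$, and by (9) one of them is at most 1. So (11) is at most $3\tau^2$. The second sum in (12) vanishes, and the Cauchy-Schwarz inequality gives

$$
|a^Td|\le\tau\sum_iw_i\sqrt{q_i(h)q_i(d)}\le\sqrt2\,\tau^2\sum_iw_i(2+\zeta_i(d)).
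$$

*General case.* Let $B=3p(M+1)\ge6$. Lemma 3.2 and (10) give $\|h\|_J\le B\tau$. Since $MB\le C$, (6) gives $M\|h\|_J\le1/40$.

For $0\le t\le1$ we therefore have $\|\cdot\|_{y+th,J}\le\frac54\|\cdot\|_J$ by (S2), and $g_i(y+th)\le(1+\tau)z_i$ by concavity. Also $(1+\tau)(5/4)^3\le2$. Thus (1) and (S1) imply

$$
\Bigl|\sum_{i\in J}\frac{c_i}{z_i}\nabla^3g_i(y+th)[h,h,d]\Bigr|\le2\kappa\|h\|_J^2\|d\|_J\quad\text{for all } d \text{ and all } |c_i|\le1.\tag{13}
$$

Taylor's formula and $\kappa\|h\|_J\le1/20$ now give

$$
\sigma_i\le\tfrac12\|h\|_J^2+\tfrac\kappa3\|h\|_J^3\le0.6B^2\tau^2\qquad(i\in J).
$$

Hence (11) is at most $B^2\tau^2\le C\tau^2$.

Next consider the contribution of a block $J$ to $|a^Td|$. The first sum in (12) contributes at most $2f\tau\|h\|_J\|d\|_J$. For the second sum we use $x_i^+z_i\le3f$, the integral form of the remainder, and (13). It contributes at most $3f\kappa\|h\|_J^2\|d\|_J$. The total is at most $6MB^2\tau^2f\|d\|_J$.

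By Lemma 3.2 and $f\le2w_i$, this is at most

$$
12M(M+1)B^2\tau^2\sum_{i\in J}w_i(2+\zeta_i(d)).
$$

Finally, $12M(M+1)B^2=\frac{27}4p^2(\kappa+2)(\kappa+4)^3\le C$. Summing over the blocks proves (8). ∎

**Proof of Theorem 3.1:** Statements (i) and (ii) hold for $k=0$. Assume that they hold at the current iterate. We prove (iii) and (iv) there, and (i) and (ii) at the next iterate.

Averaging (7) gives

$$
|f^+-(1-\alpha+\alpha\beta)f|\le\delta\alpha f.\tag{14}
$$

This implies (iv). From (7), (14) and (i) we also get

$$
w_i^+-f^+/2\ge\alpha(\beta/2-\delta)f\ge0,\qquad2f^+-w_i^+\ge\alpha(\beta-4\delta)f\ge0.
$$

So (i) is preserved.

For $y'\in D$, Lemma 3.2 and the definition of $r$ give

$$
0\le\sum_iw_i(1+\zeta_i(y'-y))=nf+r^T(y'-y)+G(y')-G(y).\tag{15}
$$

Take $y'=y^*$ and apply (ii) to the point $y$. Then $0\le nf+\omega/2-G(y)/2$. This proves (iii), because $nf\le\omega$.

For general $y'$, apply (ii) to both $y'$ and $y$ in (15). This yields

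$$
\sum_iw_i(2+\zeta_i(y'-y))\le3\omega+\tfrac32G(y').
$$

Using (8) with $d=y'-y$ and with $d=y^*-y$, we conclude that

$$
|a^T(y'-y^*)|\le\delta\alpha\bigl(6\omega+\tfrac32G(y')\bigr).\tag{16}
$$

Consequently,

$$
|(r^+)^T(y'-y^*)|\le\tfrac12(1-\alpha+12\delta\alpha)\,\omega+\tfrac12(1-\alpha+3\delta\alpha)\,G(y').
$$

The coefficient of $G(y')$ is at most $1/2$. By (14) and $\beta\ge\beta^*=20\delta$,

$$
\omega^+\ge(1-5\delta\alpha)(1-\alpha+19\delta\alpha)\,\omega\ge(1-\alpha+14\delta\alpha)\,\omega.
$$

So (ii) is preserved as well. ∎

## 4. Polynomial iteration bound for the GPD method using Rule C

**Theorem 4.1.** *Assume Condition A, the standing assumptions, (4) and (5). Let $\epsilon>0$ and $\eta=\log\bigl(3(1+\rho^0)nf^0/\epsilon\bigr)$. Then the iterates generated by Rule C satisfy $G(y^K)\le\epsilon$ for every*

$$
K\ge\frac{Cn}{\underline\gamma}\Bigl(16+\frac{32\rho^0}{\beta^*}+20\eta\Bigr).
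$$

For quadratic constraints, an artificial problem removes the need for a strictly feasible point.

**Corollary 4.2.** *Let $g_1,\dots,g_{n-2}$ be concave quadratic functions. Let $U\ge2$ bound $\|b\|$, all $|g_i(0)|$ and all $\|\nabla g_i(0)\|$. Suppose that the problem*

$$
v^*=\max\{b^Ty: g_i(y)\ge0\ (i\le n-2),\ \|y\|\le U\}
$$

*is feasible, and let $0<\epsilon\le1$. Apply Rule C with $\beta=1/2$ and $\gamma=1/120$ to the artificial problem (18), from the start given there. In $O(n\log(U/\epsilon))$ iterations it finds $y$ with $\|y\|\le U$, $b^Ty\ge v^*-\epsilon$, and $g_i(y)\ge-\epsilon$ for all $i$.*

In linear programming with $r=0$, orthogonality gives $E=O(n)$ at every iterate satisfying Theorem 3.1(i). Here we prove a bound on average. Define

$$
\psi^k=\frac{(r^k)^T(y^k-y^*)}{nf^k}.
$$

Parts (ii) and (iii) of Theorem 3.1 give

$$
|\psi^k|\le2(1+\rho^k).\tag{17}
$$

**Lemma 4.3.** *At every iteration, $\alpha E/n\le4(\psi^+-\psi)+8\alpha+6\alpha\rho$.*

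*Proof:* Multiplying the second equation of (2) by $\Delta y^T$ gives $\sum w_i(\xi_i\zeta_i-q_i)=-r^T\Delta y$. By (9),

$$
\sum_iw_i(\xi_i^2+\zeta_i^2+2q_i)=\sum_iw_i(\xi_i+\zeta_i)^2+2r^T\Delta y\le nf+2r^T\Delta y.
$$

Since $w_i\ge f/2$, it follows that $E/n\le2+4r^T\Delta y/(nf)$.

From $r^+=(1-\alpha)r+a$ and $y^+=y+\alpha\Delta y$ we obtain the identity

$$
\frac{\alpha r^T\Delta y}{nf}=\psi^+-\psi+\Bigl(\frac{f^+}{(1-\alpha)f}-1\Bigr)\psi^+-\frac{a^T(y^+-y^*)}{(1-\alpha)nf}.
$$

Recall that $\alpha\le1/120$, $\delta\le1/40$, $\rho^+\le\rho$ and $\omega^+\le\omega$. By (14) and (17), the third term on the right has absolute value at most

$$
\frac{\alpha(\beta+\delta)}{1-\alpha}\cdot2(1+\rho)\le1.1\,\alpha(1+\rho).
$$

By (16) and $G(y^+)\le3\omega$, the last term has absolute value at most

$$
\frac{10.5\,\delta\alpha(1+\rho)}{1-\alpha}\le0.3\,\alpha(1+\rho).
$$

Hence $\alpha r^T\Delta y/(nf)\le\psi^+-\psi+1.5\,\alpha(1+\rho)$, and the lemma follows. ∎

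**Proof of Theorem 4.1:** Suppose first that $\hat\alpha<1$. Then either $\hat\alpha\xi_i=-1$ for some $i$, or $y+\hat\alpha\Delta y\notin\Omega_J$ for some $J$. In the latter case, (S2) gives $\hat\alpha\|\Delta y\|_J\ge1/M$. Either way, $\hat\alpha^2E\ge1/M^2\ge1/C$, where $M=1$ in the quadratic case. So $\alpha E\ge\gamma/C$.

If instead $\hat\alpha\ge1$, then $\alpha=\gamma$. Thus $\alpha E+\alpha\ge\underline\gamma/C$ at every iteration, and Lemma 4.3 gives

$$
\frac{\underline\gamma}{Cn}\le4(\psi^{k+1}-\psi^k)+9\alpha^k+6\alpha^k\rho^k.
$$

We sum this over $k<K$. By (17), Theorem 3.1(iv) and the definition of $\rho^k$,

$$
\psi^K-\psi^0\le4(1+\rho^0),\qquad\sum_{k<K}\alpha^k\le\frac{\log(f^0/f^K)}{0.45},\qquad\sum_{k<K}\alpha^k\rho^k\le\frac{4\rho^0}{\beta^*}.
$$

Since $\beta^*\le1/2$, we obtain

$$
\frac{K\underline\gamma}{Cn}\le16+\frac{32\rho^0}{\beta^*}+20\log\frac{f^0}{f^K}.
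$$

For the stated $K$, this forces $\log(f^0/f^K)\ge\eta$. Therefore $G(y^K)\le3(1+\rho^0)nf^K\le\epsilon$. ∎

**Proof of Corollary 4.2:** Put $H=3U^2/\epsilon$, and consider

$$
\text{Maximize } b^Ty-Ht\quad\text{subject to } g_i(y)+t\ge0\ \ (i\le n-2),\quad t\ge0,\quad U^2-\|y\|^2\ge0.\tag{18}
$$

This problem satisfies the standing assumptions, and its optimal value is at least $v^*$.

Start at $y^0=0$, $t^0=10U^2$ and $x_i^0=f^0/z_i^0$, with $f^0$ chosen so that $\sum_{i\le n-1}x_i^0=H$. The first $n-1$ slacks lie in $[9U^2,11U^2]$. Hence $9U^2H\le nf^0\le22U^2H$.

The $t$-component of $r^0$ is zero, and its $y$-component has norm at most $U+UH\le2UH$. The left side of (5) is thus at most $4U^2H\le nf^0/2$. So we may take $\rho^0=0$, and then $\eta\le\log(198U^4/\epsilon^2)$.

Theorem 4.1 yields a feasible point of (18) with $b^Ty-Ht\ge v^*-\epsilon$. Then $b^Ty\ge v^*-\epsilon$. Also $Ht\le2U^2+\epsilon$, so $t\le\epsilon$. ∎

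**Remark.** Under Condition A with $D$ bounded, an approximate analytic center is a suitable start. Let $F=\sum_JF_J$, and suppose that its Newton decrement at $y^0$ is at most $1/(2M+2)$. For $y^0+d\in D$, Lemma 3.2 gives $|\nabla F^Td|\le n+\frac12|\nabla F^Td|$, so $|\nabla F^Td|\le2n$. Take $x_i^0=f^0/z_i^0$ with $nf^0\ge\max_DG$. Then $r^0=b-f^0\nabla F$, and (5) holds with $\rho^0=9$.

## 5. A lower bound for every common step length rule

Consider the following problem in the variables $u\in R^{n-1}$ and $t\in R$:

$$
\text{Maximize } -t\quad\text{subject to } u_i\ge0\ \ (i<n),\quad t-\|u\|^2/2\ge0.\tag{19}
$$

Here $G=t$. Start with all $x_i^0=1$, all $u_i^0=1$, and $t^0=(n+1)/2$. This point is on the central trajectory, with $f^0=1$ and $\rho^0=0$. By Theorem 4.1, Rule C needs $O(n\log(n/\epsilon))$ iterations for $\epsilon\le1$.

**Theorem 5.1.** *Let $n\ge17$ and $0<\epsilon\le1$. Apply the GPD method to (19) from this start, with arbitrary $\beta^k\in[0,1/2]$ and arbitrary common step lengths $\alpha^k\in[0,\hat\alpha^k)$. If $t^K\le\epsilon$, then*

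$$
K\ge\frac n{128}\log\frac{n-1}{2\epsilon}.
$$

*Proof:* Suppose that $x_n=1$ and $x_i=u_i=s$ for all $i<n$. Then $r=0$, and (2) gives $\Delta x_n=0$ and $\Delta x_i=\Delta u_i=\Delta s$, where $2s\Delta s=\beta f-s^2$. So every iterate has this form. Writing $z=z_n$, we find

$$
\begin{aligned}
(s^+)^2&=(1-\alpha)s^2+\alpha\beta f+\alpha^2\Delta s^2,\\
z^+&=(1-\alpha)z+\alpha\beta f-\tfrac{n-1}2\alpha^2\Delta s^2.
\end{aligned}\tag{20}
$$

Let $\chi=1-z/s^2$, so that $\chi<1$ and $\chi^0=0$. Assume inductively that $\chi\ge0$. Then $f\le s^2$, and so $-s/2\le\Delta s\le-s/4$.

At $\alpha=1$, (20) would give $z^+\le s^2(1/2-(n-1)/32)\le0$. Hence $\alpha<1$. Subtracting the equations in (20) and using $0<s^+\le s$, we get

$$
\chi^+\ge(1-\alpha)\chi+\frac{n\alpha^2}{32}.
$$

Thus $\chi^+\ge0$, and $\chi^+\ge\chi-\alpha+n\alpha^2/32$.

Let $T=\sum_{k<K}\alpha^k$. Summation and the Cauchy-Schwarz inequality give $nT^2/(32K)\le1+T$.

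On the other hand, $s^+\ge(1-\alpha/2)s\ge e^{-\alpha}s$. Therefore $\epsilon\ge t^K\ge\frac{n-1}2e^{-2T}$, which means

$$
T\ge\tfrac12\log\frac{n-1}{2\epsilon}\ge1.
$$

It follows that $K\ge nT/64$, and the theorem is proved. ∎

## Appendix. Failure of longer steps

In linear programming, Rule P of [9] allows an arbitrarily large constant coefficient $\theta/\alpha^*$. We show that neither the square nor a bound on its coefficient can be dropped from Theorem 4.1. A well-known failure of interior point methods is due to Wächter and Biegler [15]. Their problem is nonconvex and their iterates violate its equality constraints. Our problem is convex, and the iterates satisfy its constraint strictly.

Consider, in two real variables,

$$
\text{Maximize } -t\quad\text{subject to } z=t-u^2/2\ge0.\tag{21}
$$

Start at $x^0=u^0=1$ with a small $z^0>0$. Condition (4) is trivial. Condition (5) holds with $1+\rho^0=2/z^0$, because $|u|\le1+u^2/4\le1+t/2$ on $D$.

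**Theorem A.1.** *Fix $\beta\in[0,1)$, and let $\alpha=\phi(\hat\alpha)$, where $0<\phi(s)<s$. The following statements hold for (21) when $z^0$ is sufficiently small.*

(i) *If $\liminf_{s\downarrow0}\phi(s)/s^2>1+\beta+\lambda$ for some $\lambda>0$, then $t^k\ge\frac12(1+k)^{-8/\lambda}$ for all $k$.*

(ii) *If $\phi(s)\ge\theta s^\nu$ for all small $s$, where $\theta>0$ and $1\le\nu<2$, then $\inf_kt^k>0$.*

*Proof:* When $x=1$, (2) gives $\Delta x=0$ and $\Delta u=-u$. Thus $x$ stays equal to 1, and

$$
u^+=(1-\alpha)u,\qquad z^+=(1-(1-\beta)\alpha)z-\alpha^2u^2/2.
$$

Put $v=2z/u^2$. Then $\hat\alpha^2=v(1-(1-\beta)\hat\alpha)$. Hence $\hat\alpha\le\sqrt v$, and $\hat\alpha^2/v\to1$ as $v\to0$. If $v\le1/4$ and $\alpha\ge(1+\beta)v$, then

$$
v^+=\frac{(1-(1-\beta)\alpha)v-\alpha^2}{(1-\alpha)^2}\le v-\alpha\bigl(\alpha-(1+\beta)v\bigr).\tag{22}
$$

In both (i) and (ii), these conditions hold for all small $v$. So for small $v^0$ the sequence $v^k$ is nonincreasing, and $\alpha^k\le1/2$. With $T_k=\sum_{j<k}\alpha^j$, we obtain

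$$
t^k\ge(u^k)^2/2\ge e^{-4T_k}/2.\tag{23}
$$

In case (i), we have $\alpha\ge(1+\beta+\lambda)v$ for small $v$. Then (22) gives $v^k\le v^0e^{-\lambda T_k}$, and so $\alpha^k\le\sqrt{v^0}\,e^{-\lambda T_k/2}$. If also $\lambda\sqrt{v^0}\le1$, then

$$
e^{\lambda T_{k+1}/2}-e^{\lambda T_k/2}\le\lambda\alpha^ke^{\lambda T_k/2}\le1.
$$

Hence $e^{\lambda T_k/2}\le1+k$, and (23) proves (i).

In case (ii), we have $\alpha\ge\theta v^{\nu/2}/2\ge2(1+\beta)v$ for small $v$. Then (22) gives $v-v^+\ge\alpha^2/2\ge\theta\alpha v^{\nu/2}/4$. Therefore

$$
T_k\le\frac4\theta\int_0^{v^0}s^{-\nu/2}\,ds<\infty,
$$

and (23) proves (ii). ∎

The sample step length of [9] is $9995\hat\alpha^2$ for $\hat\alpha<10^{-4}$. Part (i) with $\lambda=8000$ shows that, on (21), it can leave an error of at least $\frac12(1+k)^{-1/1000}$ after $k$ iterations. Part (ii) with $\nu=1$ covers every fixed fraction of the step to the boundary. These starts are dual infeasible, and we do not claim the same failures from a start on the central trajectory. From the same starts, Rule C makes the objective error converge R-linearly, by Theorem 4.1.

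The example also shows that the term linear in $\rho^0$ in Theorem 4.1 is needed. Under Rule C, $z$ decreases, so $\alpha\le\bar\gamma v\le8\bar\gamma z^0$ as long as $u\ge1/2$. Reaching $t\le1/8$ therefore takes at least $(1+\rho^0)/(32\bar\gamma)$ iterations.

## References

[1] K. M. Anstreicher and J.-Ph. Vial, "On the convergence of an infeasible primal-dual interior-point method for convex programming," *Optimization Methods and Software* **3** (1994) 273–283.

[2] R. Badenbroek and J. Dahl, "An algorithm for nonsymmetric conic optimization inspired by MOSEK," arXiv:2003.01546 (2020).

[3] S. Boyd and L. Vandenberghe, *Convex Optimization* (Cambridge University Press, Cambridge, 2004).

[4] A. S. El-Bakry, R. A. Tapia, T. Tsuchiya and Y. Zhang, "On the formulation and theory of the Newton interior-point method for nonlinear programming," *Journal of Optimization Theory and Applications* **89** (1996) 507–541.

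[5] F. Hamad and O. Hinder, "An adaptive interior-point method with backtracking line search for convex constrained optimization," arXiv:2607.12318 (2026).

[6] D. den Hertog, F. Jarre, C. Roos and T. Terlaky, "A sufficient condition for self-concordance, with application to some classes of structured convex programming problems," *Mathematical Programming* **69** (1995) 75–88.

[7] D. den Hertog, C. Roos and T. Terlaky, "On the classical logarithmic barrier function method for a class of smooth convex programming problems," *Journal of Optimization Theory and Applications* **73** (1992) 1–25.

[8] O. Hinder and Y. Ye, "Worst-case iteration bounds for log barrier methods for problems with nonconvex constraints," arXiv:1807.00404 (2018).

[9] M. Kojima, N. Megiddo and S. Mizuno, "Theoretical convergence of large-step primal-dual interior point algorithms for linear programming," *Mathematical Programming* **59** (1993) 1–21.

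[10] M. Kojima, N. Megiddo and S. Mizuno, "A primal-dual infeasible-interior-point algorithm for linear programming," *Mathematical Programming* **61** (1993) 263–280.

[11] A. Nemirovski and L. Tunçel, "'Cone-free' primal-dual path-following and potential-reduction polynomial time interior-point methods," *Mathematical Programming* **102** (2005) 261–294.

[12] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming* (SIAM, Philadelphia, 1994).

[13] Yu. Nesterov and M. J. Todd, "Self-scaled barriers and interior-point methods for convex programming," *Mathematics of Operations Research* **22** (1997) 1–42.

[14] F. A. Potra and Y. Ye, "Interior-point methods for nonlinear complementarity problems," *Journal of Optimization Theory and Applications* **88** (1996) 617–642.

[15] A. Wächter and L. T. Biegler, "Failure of global convergence for a class of interior point methods for nonlinear programming," *Mathematical Programming* **88** (2000) 565–574.
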